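# A Universal Floor for Geometric Separability in Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many of the tokens selected by an attention head can be recognised from their distance to its context vector, when the logits are computed from the same embeddings that the head averages. We take $L$ independent embeddings, uniform on the sphere in $\mathbb R^d$, and select the top $N\le L/2$. As $N,d\to\infty$, the $N$ tokens nearest to the context vector include at least a fraction $\kappa=0.79\ldots$ of the selected ones. No relation between $N$ and $d$ is needed, and $L$ may be arbitrarily large. The constant is optimal, and it is the same for every fixed smooth monotone normaliser. We also analyse the largest ball that excludes all non-selected tokens. In long contexts, the fraction of selected tokens inside it drops from one to zero at $N\sim d/(2\log d)$, then recovers to $e^{-\sqrt{2/c}}$ at $N\sim c\,d\log d$. Neither threshold depends on $L$.

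## 1 Introduction

An attention head scores its context and returns a weighted sum. Mudarisov, Burtsev, Petrova and State [1] proposed a geometric test of this operation: sum the $N$ highest-weight tokens, place a ball around the sum, and count the selected tokens inside. They bounded this count for spherical embeddings, observed a plateau of 70–85% in GPT-2, and interpreted about 80% as a ceiling.

Their bounds treat the weights as given numbers. In an attention head, however, the embeddings determine the weights, so the selected tokens are not a uniform sample. This suggests the opposite question. *When a head selects by content, how small can the distinguishable fraction become?*

**Our view: two effects cover for each other.** A selected token is close to the context vector partly because it is a summand, and partly because all summands lean towards the query. The first effect is strong for $N\ll d$ and the second for $N\gg d$. Adding tokens to the context cannot make both weak. We prove three results.

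1. **Universal floor.** The worst asymptotic fraction of selected tokens among the $N$ nearest is an explicit constant $\kappa\in(0.791,0.793)$ (Theorem 1 and Corollary 1).
2. **Strict separation.** At the radius used in the experiments of [1], separability is lost and then regained as $N$ grows, with thresholds independent of $L$ (Theorem 2).
3. **Temperature range.** The floor holds while the slope of the log-normaliser is $o(\sqrt{d\log(L/N)})$. At that scale no positive floor remains (Proposition 1).

## 2 Theoretical Analysis

We use the general normalisation of [1], under two assumptions.

**Assumption 1 (Spherical embeddings).** The vectors $x_1,\dots,x_L$ are independent and uniform on the unit sphere of $\mathbb R^d$.

**Assumption 2 (Selection by content).** For a fixed unit vector $q$ and a nondecreasing function $F:[-1,1]\to(0,\infty)$,
$$l_i=\langle q,x_i\rangle,\qquad \alpha_i=F(l_i)\Big/\sum_{j=1}^LF(l_j).$$

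For a fixed query, any linear query and key maps can be absorbed into $q$ and $F$. Let $I_N$ index the $N$ largest logits. As in [1], put
$$s=\sum_{i\in I_N}\alpha_ix_i,\qquad N_s(r)=\#\{i\in I_N:\|\alpha_ix_i-s\|\le r\}.$$

We use two radii.

- The *balanced radius* $r_{\rm bal}$ is the $N$-th smallest of the $L$ distances $\|\alpha_ix_i-s\|$. Its ball holds exactly $N$ tokens, so $N_s(r_{\rm bal})/N$ is both its precision and its recall.
- The *strict radius* $r_{\min}=\min_{j\notin I_N}\|\alpha_jx_j-s\|$ is the one used in the experiments of [1].

All limits are along sequences with $N\to\infty$, $d\to\infty$ and $L\ge2N$. The function $F$ may vary along the sequence, and logarithms are natural. Let $\Lambda$ be the Lipschitz constant of $\log F$, so that softmax at temperature $T$ has $\Lambda=1/T$. We call $F$
$$\textit{diffuse if }\ \Lambda^2=o\big(d\log(L/N)\big),\qquad \textit{nearly flat if }\ \Lambda^2=o\big(d/\log(L/N)\big).$$

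Nearly flat implies diffuse. Every fixed smooth $F$ is diffuse, and it is nearly flat when $\log(L/N)=o(d)$. Equal weights are always nearly flat. Softmax with unit-variance logits has $\Lambda=\sqrt d$, and is diffuse when $L/N\to\infty$.

### 2.1 Balanced separation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$ and $R=\bar\Phi/\phi$. Define
$$f_t(y)=\frac{\phi(t+R(t)y)}{\phi(t)}\quad(0\le t<\infty),\qquad f_\infty(y)=e^{-y}.$$
Each $f_t$ restricts to a probability density on $(0,\infty)$. For $\sigma>0$, set
$$\mathcal M(h)=\int_0^\infty f_t(y)\,\bar\Phi\Big(\frac y\sigma+\sigma-h\Big)dy,\qquad \mathcal J(h)=\int_0^\infty f_t(-y)\,\bar\Phi\Big(\frac y\sigma+h\Big)dy .$$
These will be the numbers of missed and of intruding tokens, divided by $N$, for a ball indexed by $h$.

The function $\mathcal M$ increases strictly from $0$ to $1$, and $\mathcal J$ decreases strictly to $0$. They therefore cross at a single point $h_*$. We denote their common value there by $\mathcal E(t,\sigma)$. For every $h$,
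$$\min\{\mathcal M(h),\mathcal J(h)\}\le\mathcal E(t,\sigma)\le\max\{\mathcal M(h),\mathcal J(h)\}.\tag{1}$$
Our constant is
$$\kappa=1-\sup_{\sigma>0}\mathcal E(\infty,\sigma).$$

All proofs are in Appendix A.

**Lemma 1.** *The function $\mathcal E(t,\sigma)$ is nondecreasing in $t\in[0,\infty]$, and $0.791<\kappa<0.793$.*

**Theorem 1.** *Let $F$ be diffuse.*

1. ***Floor.*** *Along every sequence,*
$$N_s(r_{\rm bal})/N\ \ge\ \kappa-o_{\mathbb P}(1).$$
*If $d/N\to0$ or $d/N\to\infty$, the ratio tends to $1$ in probability.*
2. ***Exact profile.*** *Suppose that $F$ is nearly flat, $N/L\to\bar\Phi(t)$ with $t\in[0,\infty]$, and $d/N\to\sigma^2\in(0,\infty)$. Then*
$$N_s(r_{\rm bal})/N\to1-\mathcal E(t,\sigma)\quad\text{in probability.}$$

Informally, closeness to $s$ is governed by the score
$$\mathbf 1\{i\in I_N\}+\frac Nd\,y_i+\sqrt{\frac Nd}\,Z_i.\tag{2}$$
Here $y_i$ is the rescaled excess of the logit over the selection cut-off, and $Z_i$ is Gaussian noise. The noise scale is the geometric mean of the two signal scales, so it cannot dominate both. Moreover, at most about $Ne^{y}$ competitors lie within $y$ of the cut-off, however large $L$ is.

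**Corollary 1.** *For every fixed nondecreasing $F$ with $\log F$ Lipschitz,*
$$\lim_{k\to\infty}\ \inf_{N,d\ge k,\ L\ge2N}\frac{\mathbb E\,N_s(r_{\rm bal})}{N}=\kappa .$$

Selection by content is essential. Suppose instead that $I_N$ is independent of the embeddings, with equal weights, $d\asymp N$ and $L/N\to\infty$. The scores $\langle x_i,\sum_{k\in I_N}x_k\rangle$ of selected tokens are then bounded in probability. A positive fraction of the other $L-N$ scores exceeds any fixed level. Hence $N_s(r_{\rm bal})/N\to0$.

### 2.2 Strict separation

At the strict radius, the single closest competitor determines the size of the ball.

**Theorem 2.** *Let $F$ be diffuse and let $L/N\to\infty$.*

1. *If $\limsup\,(2N\log N)/d<1$, then $N_s(r_{\min})/N\to1$ in probability.*
2. *If $\liminf\,(2N\log N)/d>1$ and $N/(d\log N)\to c\in[0,\infty]$, then*
$$N_s(r_{\min})/N\ \ge\ e^{-\sqrt{2/c}}-o_{\mathbb P}(1).$$
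*If $F$ is also nearly flat, the ratio converges in probability to $e^{-\sqrt{2/c}}$. This value is read as $0$ for $c=0$ and as $1$ for $c=\infty$.*

For nearly flat weights, strict separation thus fails completely in the window $(1+\delta)\,d/(2\log d)\le N\ll d\log d$, for any fixed $\delta>0$. Every number in $[0,1]$ occurs as a limit, so this model has no 80% ceiling.

### 2.3 Sensitivity to temperature

The scale in the definition of "diffuse" cannot be raised for the class of monotone normalisers.

**Proposition 1.** *For every $\delta>0$ there is a sequence with $L=N^2$, $d\asymp N$ and $\Lambda^2\le(2+o(1))\,d\log(L/N)$ such that $N_s(r_{\rm bal})/N\le\delta$ with probability tending to one.*

The example gives large weights to a small fraction of the selected tokens. They inflate the noise in (2) and add little to the signal of the others.

## 3 Numerical Evaluation

We report no experiments on trained models. For $t=\infty$, integration by parts gives
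$$\mathcal M(h)=\int_0^\infty(1-e^{-\sigma z})\,\phi(z+\sigma-h)\,dz=\Phi(h-\sigma)-e^{3\sigma^2/2-\sigma h}\,\Phi(h-2\sigma),\tag{3}$$
$$\mathcal J(h)=\int_0^\infty(e^{\sigma z}-1)\,\phi(z+h)\,dz=e^{\sigma^2/2-\sigma h}\,\Phi(\sigma-h)-\Phi(-h).\tag{4}$$

| $\sigma$ | $h$ | $\mathcal M(h)$ | $\mathcal J(h)$ |
|---|---|---|---|
| 1.2 | 0.986 | 0.20630 | 0.20588 |
| 1.3 | 1.054 | 0.20715 | 0.20724 |
| 1.4 | 1.122 | 0.20698 | 0.20666 |

*Table 1: Values of (3) and (4) on the line $h=0.17+0.68\sigma$, accurate to $2\cdot10^{-5}$.*

These six values are the only numerical input to the proofs. For orientation, the long-context profile $1-\mathcal E(\infty,\sigma)$ is about $0.94$, $0.793$, $0.80$ and $0.86$ at $N/d=1/16$, $0.59$, $1$ and $4$.

## 4 Discussion

Three lines of earlier work are closest to ours.

1. *Geometric separability.* The count $N_s$, the strict radius and the spherical model come from [1]. A follow-up [2] defines geometric precision and recall, and bounds them deterministically by counting possible inversions. Both [2] and [3] find experimentally that top-attention sets are more separable than random sets.
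2. *Superposition and Hebbian learning.* Decoding a sum of $N$ random codewords by inner products takes dimension of order $N\log L$ when the set is chosen independently of the codebook [4, 5]. The split (2) into a self term, a drift and noise is the one behind Vallet's calculation of the training error of the Hebb rule [6] (see also [7]). That calculation concerns balanced classes and a sample size proportional to $d$. It is the analogue of our profile at $t=0$.
3. *Random long contexts.* Bruno et al. [8] derive limit laws for the attention weights and output with a fixed query and spherical keys in fixed dimension. For unit-variance Gaussian logits, softmax condenses at inverse temperature of order $\sqrt{\log L}$ (see [9, Appendix D]). Proposition 1 operates at this scale.

Our results add to these as follows.

- The **floor** replaces the conservative bounds of [1, 2] by an optimal constant in the spherical model. It also proves, in that model, a gap between top and random sets of the kind seen in [2, 3].
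- Going beyond the Hebbian calculation requires control of unboundedly many competitors per selected token, of unequal weights, and of the worst selection rate. Lemmas 3, 4 and 1 supply these.
- The **strict thresholds** replace $N\log L$ by $2N\log N$ when the set is chosen by content.

The analysis is asymptotic and gives no rates. It assumes independent isotropic embeddings, with no value projection, positional encoding or attention sink. The GPT-2 plateau in [1] was measured at the strict radius on learned embeddings, and we do not claim that $\kappa$ explains it.

## 5 Conclusions

For spherical embeddings and diffuse weights, selection by content keeps at least 79% of the selected tokens among the $N$ nearest neighbours of the context vector. Strict separation has two thresholds, and neither involves the context length.

**Practical takeaways.** The two radii measure different things. With nearly flat weights and $N\asymp d\ll L$, the strict ratio tends to zero while the balanced ratio stays above $0.79$. A small strict ratio alone therefore does not show that a head has lost its selected set.

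**Future directions.** It remains to treat low-rank value maps and anisotropic embeddings, and to find the worst case for softmax over all temperatures.

## A Theory justification

### A.1 Proof of Lemma 1

**Monotonicity.** Fix $\sigma$ and a finite $t\ge0$. Write $R=R(t)$ and
$$U(y)=\int_y^\infty f_t=\bar\Phi(t+Ry)/\bar\Phi(t).$$
Differentiation gives $\partial_tU(y)=f_t(y)\Delta(y)$, where
$$\Delta(y)=R^{-2}\big[R(t+Ry)-R(t)-R'(t)Ry\big].$$
Since $R(x)=\int_0^\infty e^{-xz-z^2/2}dz$, the function $R''$ is positive and decreasing on $\mathbb R$. Also $\Delta(0)=\Delta'(0)=0$ and $\Delta''(y)=R''(t+Ry)$. Hence $\Delta$ increases on $[0,\infty)$, and $\Delta(-y)\ge\Delta(y)$ for $y\ge0$.

Integration by parts yields
$$\sigma\mathcal M=\int_0^\infty(1-U(y))\,\phi\Big(\frac y\sigma+\sigma-h\Big)dy,\qquad \sigma\mathcal J=\int_0^\infty(U(-y)-1)\,\phi\Big(\frac y\sigma+h\Big)dy.$$
At $h=h_*$, define on $(0,\infty)$
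$$k_+(y)=f_t(y)\,\phi(y/\sigma+\sigma-h),\qquad k_-(y)=f_t(-y)\,\phi(y/\sigma+h).$$
Let $K_\pm=\int k_\pm$, and let $\mathbb E_\pm$ denote expectation under the density $k_\pm/K_\pm$. Then $\partial_h\mathcal M=K_+$ and $\partial_h\mathcal J=-K_-$. Implicit differentiation of $\mathcal M=\mathcal J=\mathcal E$ gives
$$\sigma\,(K_+^{-1}+K_-^{-1})\,\partial_t\mathcal E=\mathbb E_-\Delta(-y)-\mathbb E_+\Delta(y).\tag{5}$$

Put $a=tR\ge0$ and $h_0=\sigma(\frac12+a)$. At $h=h_0$, with $z=y/\sigma+\sigma/2$, the ratio of the integrands defining $\mathcal M$ and $\mathcal J$ is
$$e^{-2ay}\,\frac{\bar\Phi(z-a\sigma)}{\bar\Phi(z+a\sigma)}=e^{a\sigma^2}\,\frac{R(z-a\sigma)}{R(z+a\sigma)}\ge1 .$$
Thus $h_*\le h_0$. The ratio $k_-/k_+$ is proportional to $e^{2y(h_0-h_*)/\sigma}$, so it is nondecreasing. Consequently
$$\mathbb E_-\Delta(-y)\ge\mathbb E_-\Delta(y)\ge\mathbb E_+\Delta(y),$$
and (5) is nonnegative.

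As $t\to\infty$, we have $f_t\to f_\infty$ pointwise, and $f_t(\pm y)\le e^y$ for $y\ge0$. Dominated convergence and (1), applied at the crossing point for $t=\infty$, give $\mathcal E(t,\sigma)\to\mathcal E(\infty,\sigma)$.

**The value of $\kappa$.** By (1) and Table 1, $\mathcal E(\infty,1.3)>0.207$.

For the other direction, put $h=0.17+0.68\sigma$ in (3) and (4). The function $k(x)=\log(1-e^{-e^x})$ is increasing and concave, because $k'(x)=e^x/(e^{e^x}-1)$ is positive and decreasing. Hence
$$\log(1-e^{-\sigma z})=k(\log\sigma+\log z)$$
is jointly concave on $(0,\infty)^2$, and the integrand of (3) is log-concave in $(z,\sigma)$.

The integrand of (4) is proportional to $(1-e^{-\sigma z})\exp(\sigma z-(z+h)^2/2)$. The exponent has Hessian
$$\begin{pmatrix}-1&0.32\\0.32&-0.68^2\end{pmatrix},$$
which is negative definite. So this integrand is log-concave too.

Marginals of log-concave functions are log-concave [10]. Thus $\mathcal M$ and $\mathcal J$ are log-concave in $\sigma$ along the line. If a log-concave $g$ satisfies $g(1.3)\ge\max\{g(1.2),g(1.4)\}$, extending the chords of $\log g$ shows that
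$$\sup g\le g(1.3)^2/\min\{g(1.2),g(1.4)\}.$$
By Table 1, both functions are at most $0.2073^2/0.2058<0.209$. By (1), $\sup_\sigma\mathcal E(\infty,\sigma)<0.209$. ∎

### A.2 Coordinates at the cut-off

Put $n=d-1$ and $\gamma=N/n$. By passing to subsequences, we may assume that $\gamma$ converges in $[0,\infty]$ and that $N/L\to\bar\Phi(t)$ with $t\in[0,\infty]$.

A coordinate $\zeta_m$ of a uniform unit vector in $\mathbb R^m$ has density proportional to $(1-x^2)^{(m-3)/2}$. The density of $\sqrt m\,\zeta_m$ converges locally uniformly to $\phi$. The substitution $1-x^2=(1-z^2)(1-x'^2)$, for which $x'\le x$, gives
$$\mathbb P(\zeta_m>z)\le(1-z^2)_+^{(m-1)/2}\qquad(z\ge0).\tag{6}$$

**Conditioning.** Let $p$ be the density of a logit and $Q(l)=\int_l^1p$. Let $u$ be the $(N+1)$-th largest logit. Since $Q(u)\sim\mathrm{Beta}(N+1,L-N)$, we have $LQ(u)/N\to1$ in probability. It therefore suffices to condition on $u$ and treat it as an arbitrary deterministic sequence with $LQ(u)/N\to1$. Then $\sqrt n\,u\to t$.

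We also condition on which tokens lie above, at and below $u$. We call them the *selected* tokens, the *boundary* token and the *lower* tokens. All tokens remain independent, and the logits in the first and last groups have density $p$ restricted to the corresponding side of $u$. Write
$$x_i=l_iq+\sqrt{1-l_i^2}\,\xi_i,$$
where the $\xi_i$ are independent uniform unit vectors in $q^\perp\cong\mathbb R^n$, independent of the logits.

**Rescaling.** Set
$$v=1-u^2,\qquad\lambda=p(u)/Q(u),\qquad\bar l=\mathbb E[l\mid l>u],\qquad y_i=\lambda(l_i-u).$$
Direct integration gives $\bar l=v\lambda/n$. With $a=u/\bar l\le1$ and $b=1/(\lambda\bar l)$, we have $1-l_i^2=v\eta_i$, where
$$\eta_i=\eta(y_i),\qquad \eta(y)=1-\frac{2ay+by^2}{n}.$$
Let $f=\eta_+^{(n-2)/2}$. A selected $y_i$ has density $f$ on $(0,\infty)$. A lower $y_j$ has density $f\,Q(u)/(1-Q(u))$ on $(-\infty,0)$. Since $p$ is log-concave, its hazard rate $p/Q$ is nondecreasing, and so
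$$\mathbb P(y_i>y)\le e^{-y}\qquad(i\in I_N).\tag{7}$$

For diffuse $F$, we claim that $f\to f_t$ locally uniformly and that $\varepsilon:=\Lambda/\lambda\to0$.

- If $t<\infty$, then $\lambda/\sqrt n$ and $\sqrt n\,\bar l$ both tend to $1/R(t)$. Hence $a\to tR(t)$ and $b\to R(t)^2$. Also $\Lambda=o(\sqrt n)$.
- If $t=\infty$, then $u>0$ and $\lambda\ge nu$, so $b\le1/(nu^2)\to0$. By (7), $1-a=b\,\mathbb Ey_i\le b$, so $a\to1$. Finally,
$$\log\frac1{2Q(u)}=\int_0^u\frac pQ\le u\lambda\le\frac{\lambda^2}n,$$
which gives $\varepsilon\to0$.

**Scores.** Put $w_i=F(l_i)/F(u)$. Then $|\log w_i|\le\varepsilon|y_i|$, with $w_i\ge1$ on $I_N$ and $w_i\le1$ elsewhere. The vector $s$ is a positive multiple of
$$S=\sum_{i\in I_N}w_ix_i=\mu q+\sqrt v\,V,\qquad \mu=\sum_{i\in I_N}w_il_i,\qquad V=\sum_{i\in I_N}w_i\sqrt{\eta_i}\,\xi_i .$$
With $c_i=\langle x_i,S\rangle$ and $\hat\gamma=\mu/(\lambda v)$, define
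$$A_i=\frac{c_i-u\mu}{v}=\hat\gamma y_i+\sqrt{\eta_i}\,\langle\xi_i,V\rangle,\qquad B_i=\frac{w_ic_i-w_i^2/2+1/2-u\mu}{v}.$$
Since $\|w_ix_i-S\|^2=\|S\|^2-2(w_ic_i-w_i^2/2)$, a larger $B_i$ means a smaller distance $\|\alpha_ix_i-s\|$. The two scores differ by
$$B_i-A_i=\frac{w_i-1}{v}\Big(c_i-\frac{w_i+1}2\Big).\tag{8}$$
Ties have probability zero. Indeed, given the logits, $B_i-B_j$ is a nonconstant polynomial function on a product of spheres when $N\ge3$.

Let $\mathrm{Miss}(\tau)$ count selected tokens with $B_i\le\tau$. Let $\mathrm{Intr}(\tau)$ count non-selected tokens with $B_j>\tau$. The set $\{i:B_i>\tau\}$ either contains, or is contained in, the set of the $N$ nearest tokens. The latter set has equally many misses and intruders. Hence, for every $\tau$,
$$\min\{\mathrm{Miss}(\tau),\mathrm{Intr}(\tau)\}\le N-N_s(r_{\rm bal})\le\max\{\mathrm{Miss}(\tau),\mathrm{Intr}(\tau)\}.\tag{9}$$

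### A.3 Three auxiliary lemmas

In this subsection $F$ is diffuse. Let $Y$ have density $f_t$ on $(0,\infty)$, and let $Z$ be an independent standard normal variable.

**Lemma 2 (Selected tokens).** *In probability, $\hat\gamma/\gamma\to1$ and $\|V\|^2/N\to1$. For $i\in I_N$,*
$$A_i=w_i\eta_i+\hat\gamma y_i+\sqrt{\gamma\eta_i}\,Z_i,\qquad Z_i:=\gamma^{-1/2}\big\langle\xi_i,\,V-w_i\sqrt{\eta_i}\,\xi_i\big\rangle .$$
*The empirical law of $(w_i,\eta_i,y_i,Z_i)_{i\in I_N}$ converges weakly, in probability, to the law of $(1,1,Y,Z)$.*

*Proof.* By (7) and $\varepsilon\to0$, both $w_i$ and $\eta_i$ tend to $1$ in every finite moment. We have
$$\hat\gamma/\gamma=\frac1N\sum_{i\in I_N}w_i(a+by_i),\qquad\mathbb E(a+by_i)=1,$$
so Chebyshev's inequality gives the first limit. Given the logits, $\|V\|^2$ has mean $\sum w_i^2\eta_i=(1+o_{\mathbb P}(1))N$. Its variance is at most $2/n$ times the square of that mean. This gives the second limit. The formula for $A_i$ is immediate.

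Fix two selected tokens $i,k$. Deleting both of their terms from $V$ changes $Z_i$ and $Z_k$ by $O_{\mathbb P}(N^{-1/2})$. The remaining vector is independent of both tokens and has squared norm $(1+o_{\mathbb P}(1))N$. Thus $(y_i,Z_i)$ and $(y_k,Z_k)$ converge jointly to independent copies of $(Y,Z)$. By exchangeability, empirical averages of bounded continuous functions converge in mean square. ∎

**Lemma 3 (Lower tokens).** *Let $\nu(\tau)$ count lower tokens with $A_j>\tau$, and put $\tilde\gamma=\|V\|^2/(n-2)$. Given the selected tokens, $\nu(\tau)$ is binomial with mean $(1+o(1))N\int_0^\infty g_\tau$, where*
$$g_\tau(y)=f(-y)\,\mathbb P\Big(\sqrt{\eta(-y)_+}\,\|V\|\,\zeta_n>\tau+\hat\gamma y\Big)\le\exp\Big(y-\frac{(\tau+\hat\gamma y)_+^2}{2\tilde\gamma}\Big).\tag{10}$$
*In particular:*

- *(a) If $\gamma\to\sigma^{-2}\in(0,\infty)$, then $\nu(h/\sigma)/N\to\mathcal J(h)$ in probability.*
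- *(b) If $\gamma\to0$ and $\tau>0$ is fixed, the mean is at most $N\exp\big(-(\tau-\frac12-o_{\mathbb P}(1))/\gamma\big)$.*
- *(c) If $\gamma\to\infty$, then $\nu(0)=o_{\mathbb P}(N)$.*

*Proof.* Lower tokens are independent of $(\hat\gamma,V)$, and $(L-N-1)Q(u)/(1-Q(u))\sim N$. This gives the mean. By (6),
$$g_\tau(y)\le\Big(\eta(-y)-\frac{(\tau+\hat\gamma y)_+^2}{\|V\|^2}\Big)_+^{(n-2)/2}.$$
Now $\eta(-y)\le1+2y/n$ and $1+x\le e^x$ give (10).

By Lemma 2, both $\hat\gamma$ and $\tilde\gamma$ equal $(1+o_{\mathbb P}(1))\gamma$. In case (a), $g_{h/\sigma}(y)\to f_t(-y)\bar\Phi(y/\sigma+h)$. The bound (10) justifies dominated convergence, and the binomial variance is $O_{\mathbb P}(N)$. In case (b), the Gaussian integral over the whole line gives
$$\int_0^\infty g_\tau\le\frac{\sqrt{2\pi\tilde\gamma}}{\hat\gamma}\exp\Big(-\frac\tau{\hat\gamma}+\frac{\tilde\gamma}{2\hat\gamma^2}\Big).$$
In case (c), the integral of the bound in (10) tends to zero. ∎

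**Lemma 4 (Unequal weights).**

- *(a) If $F$ is nearly flat and $K$ is fixed, then $|B_i-A_i|=o_{\mathbb P}(1)\,(1+\gamma+|A_i|)$, uniformly over tokens with $|y_i|\le K$.*
- *(b) If $u>0$, every selected token satisfies*
$$B_i\ge w_i\eta_i+\hat\gamma y_i+w_i\sqrt{\gamma\eta_i}\,Z_i,$$
*and every non-selected token with $A_j\le\tau$ satisfies*
$$B_j\le\tau+\tfrac12\big(1-\tau-(N-1)u^2\big)_+^2 .$$

*Proof.* (a) Substitute $c_i=u\mu+vA_i$ and $|w_i-1|=O(\varepsilon)$ into (8):
$$|B_i-A_i|=O\big(\Lambda|u\hat\gamma|+\varepsilon|A_i|+\Lambda/(n\bar l)\big).$$
We have $u^2=O(\log(L/N)/n)$. This is clear for $t<\infty$ and follows from (6) for $t=\infty$. Hence $\Lambda u\to0$. Also $\Lambda=o(\sqrt n)$ and $\sqrt n\,\bar l$ is bounded below, so the last term tends to zero.

(b) For a selected token, $l_i\mu\ge w_il_i^2$ and $v\eta_i=1-l_i^2$. Hence $c_i\ge w_i+v\sqrt{\gamma\eta_i}\,Z_i$. Since $w_i\ge1$, (8) gives $B_i-A_i\ge(w_i-1)\sqrt{\gamma\eta_i}\,Z_i$.

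For a non-selected token, put $\theta=u\mu+v\tau$. Then $c_j\le\theta$ and $0<w_j\le1$, so
$$w_jc_j-\tfrac12w_j^2\le\max_{w\le1}\big(w\theta-\tfrac12w^2\big)=\theta-\tfrac12+\tfrac12(1-\theta)_+^2.$$
Thus $B_j\le\tau+(1-\theta)_+^2/(2v)$. Since $\mu\ge Nu$ and $v\le1$,
$$1-\theta\le v(1-\tau)-(N-1)u^2\le v\big(1-\tau-(N-1)u^2\big),$$
and the claim follows. ∎

### A.4 Proof of Theorem 1 and Corollary 1

For $t<\infty$, diffuse and nearly flat mean the same thing. So part (a) or part (b) of Lemma 4 always applies. Fix $\delta>0$. By Lemmas 2 and 4, all but $o_{\mathbb P}(N)$ selected tokens satisfy
$$B_i\ge1+\gamma y_i+\sqrt\gamma\,Z_i-\delta(1+\gamma).\tag{11}$$
If $F$ is nearly flat, the matching upper bound holds with $+\delta(1+\gamma)$.

Next, if $t<\infty$ or $\lim\gamma>0$, then for each fixed $\tau$,
$$\mathrm{Intr}\big(\tau+\delta(1+\gamma)\big)\le\nu(\tau)+o_{\mathbb P}(N).\tag{12}$$
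For $t<\infty$ this follows from Lemma 4(a), because $L=O(N)$ and the variables $y_j$ and $A_j/(1+\gamma)$ of a lower token are tight. For $t=\infty$ it follows from Lemma 4(b), because $Nu^2=\gamma\,nu^2\to\infty$.

We now consider the three possible limits of $\gamma$.

**Case $\gamma\to0$.** Lemma 3(b) gives $\nu(3/4)=o_{\mathbb P}(N)$. Hence $\mathrm{Intr}(7/8)=o_{\mathbb P}(N)$. For $t<\infty$ this uses (12). For $t=\infty$ it uses Lemma 4(b), as $\frac34+\frac1{32}<\frac78$. By (11), $\mathrm{Miss}(7/8)=o_{\mathbb P}(N)$. By (9), the ratio tends to $1$.

**Case $\gamma\to\infty$.** Take $\tau=\delta(1+\gamma)$. Lemma 3(c) and (12) give $\mathrm{Intr}(\tau)=o_{\mathbb P}(N)$. By (11), $\mathrm{Miss}(\tau)/N\le\mathbb P(Y\le2\delta)+o_{\mathbb P}(1)$. Apply (9) and let $\delta\downarrow0$. The ratio again tends to $1$.

**Case $\gamma\to\sigma^{-2}$.** Take $\tau=h_*/\sigma$, and note that
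$$\mathbb P\big(1+Y/\sigma^2+Z/\sigma\le h/\sigma\big)=\mathcal M(h).$$
Use (11), (12) and Lemma 3(a), and let $\delta\downarrow0$. Both $\mathrm{Miss}(\tau)/N$ and $\mathrm{Intr}(\tau)/N$ are at most $\mathcal E(t,\sigma)+o_{\mathbb P}(1)$. By Lemma 1, $\mathcal E(t,\sigma)\le1-\kappa$. Together with (9), this completes part 1.

For part 2, the upper counterpart of (11) gives $\mathrm{Miss}(\tau)/N\to\mathcal M(h_*)$. By Lemma 4(a), with probability tending to one, every lower token with $|y_j|\le K$ and $\tau+\delta<A_j\le K$ is an intruder. As in Lemma 3(a), the number of these tokens divided by $N$ converges to
$$\int_0^Kf_t(-y)\big[\bar\Phi(y/\sigma+h_*+\sigma\delta)-\bar\Phi(y/\sigma+\sigma K)\big]dy.$$
This tends to $\mathcal J(h_*)$ as $K\to\infty$ and $\delta\downarrow0$. Both sides of (9), divided by $N$, therefore converge to $\mathcal E(t,\sigma)$.

For Corollary 1, a fixed $F$ is diffuse along every sequence, so part 1 gives the lower bound. Along $L=N^2$ and $d=\lceil\sigma^2N\rceil$ it is nearly flat, so part 2 gives the limit $1-\mathcal E(\infty,\sigma)$. Take the infimum over $\sigma$. ∎

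### A.5 Proof of Theorem 2

Here $t=\infty$, so $Y$ is standard exponential and Lemma 4(b) applies. Put
$$\tau_N=\sqrt{2\gamma\log N},\qquad B^*=\max_{j\notin I_N}B_j.$$
Then $N_s(r_{\min})$ counts the selected tokens with $B_i\ge B^*$. The boundary token has $A_j=O_{\mathbb P}(\sqrt\gamma)$.

**Part 1.** Choose $\delta>0$ with $\tau_N^2\le1-2\delta$ eventually, and put $\tau=1-\delta/2$. By Lemma 3(b), the conditional mean of $\nu(\tau)$ is at most
$$N^{1-(1-\delta)/(1-2\delta)+o_{\mathbb P}(1)}\to0.$$
So with probability tending to one, all non-selected tokens have $A_j\le\tau$. Lemma 4(b) then gives $B^*\le(1+\tau^2)/2<1$. By (11), all but $o_{\mathbb P}(N)$ selected tokens exceed this level.

**Part 2, lower bound.** Fix a small $\delta>0$ and put $\tau=(1+\delta)\tau_N$, which eventually exceeds $1+\delta$. By (10),
$$g_\tau(y)\le\exp\Big(-\frac{\tau^2}{2\tilde\gamma}-y\Big(\frac{\tau\hat\gamma}{\tilde\gamma}-1\Big)\Big).$$
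The conditional mean of $\nu(\tau)$ is therefore at most $N^{1-(1+\delta)^2+o_{\mathbb P}(1)}\to0$. Since $\tau>1$, Lemma 4(b) gives $B^*\le(1+\delta)\tau_N$ with probability tending to one.

We have $\sqrt\gamma/\tau_N\to0$ and $\gamma/\tau_N\to\sqrt{c/2}$. For $c>0$, Lemmas 2 and 4(b) give
$$N_s(r_{\min})/N\ge\mathbb P\big(Y>(1+\delta)\sqrt{2/c}\,\big)-o_{\mathbb P}(1).$$
Let $\delta\downarrow0$. For $c=0$ the lower bound is trivial.

**Part 2, upper bound.** Let $F$ be nearly flat. We may assume $c<\infty$, so that $\log N=o(n)$ and $1+\gamma=O(\tau_N)$.

There are $(1+o_{\mathbb P}(1))N/\log N$ lower tokens with $y_j>-1/\log N$. Uniformly over them, $\eta_j\to1$ and $\hat\gamma y_j=o_{\mathbb P}(\tau_N)$. Given the logits and $V$, their variables $\langle\xi_j,V\rangle/\|V\|$ are independent copies of $\zeta_n$.

Put $z=(1-\delta)\sqrt{2\log N}$. The probability that $\sqrt n\,\zeta_n>z$ is at least the density of $\sqrt n\,\zeta_n$ at $z+1$. Since $\log N=o(n)$, this density is $N^{-(1-\delta)^2+o(1)}$. Hence, with probability tending to one, one of these tokens has $A_j\ge(1-2\delta)\tau_N$. Lemma 4(a) gives $B^*\ge(1-3\delta)\tau_N$.

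By Lemmas 2 and 4(a), all but $o_{\mathbb P}(N)$ selected tokens satisfy
$$B_i/\tau_N\le1/\tau_N+\sqrt{c/2}\;y_i+\delta.$$
If $c=0$, the right side is eventually below $1-3\delta$ for small $\delta$, so the ratio tends to $0$. If $c>0$, then $\tau_N\to\infty$, and the ratio is at most $\exp(-(1-4\delta)\sqrt{2/c})+o_{\mathbb P}(1)$. Let $\delta\downarrow0$. ∎

### A.6 Proof of Proposition 1

Fix $K>1$. Take $L=N^2$, choose $d$ so that $\gamma\to\gamma_0=e^{-K/2}$, and define
$$F(l)=\min\Big\{e^{2K},\ \max\Big\{1,\ \frac{e^{-K}N}{L\,Q(l)}\Big\}\Big\}.$$

Where $\log F$ is not locally constant, we have $Q(l)\asymp1/N$, and its derivative is the hazard rate $p/Q$. At such points (6) gives $l^2\le(2+o(1))(\log N)/n\to0$. The identity $\lambda=n\bar l/v$ and the limit $a\to1$ from A.2, applied at $l$ in place of $u$, show that the hazard rate is $(1+o(1))nl$. Hence $\Lambda^2\le(2+o(1))\,d\log(L/N)$.

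For large $N$, all non-selected tokens and all selected tokens with $y_i\le K-1$ have $w_i=1$, and thus $B_i=A_i$. The selected weights are bounded by $e^{2K}$. Jointly with $y_i$, they converge in law to
$$W=\exp\min\{(Y-K)_+,\,2K\},$$
where $Y$ is standard exponential. We have
$$\mathbb EW=1+2Ke^{-K}\le2,\qquad\mathbb EW^2\ge e^{4K}\,\mathbb P(Y>3K)=e^K.$$

Because the weights are bounded, the proofs of Lemmas 2 and 3(a) apply with the new limits
$$\hat\gamma\to\gamma_0\,\mathbb EW,\qquad\|V\|^2/n\to\omega^2:=\gamma_0\,\mathbb EW^2.$$
Here $\omega\ge e^{K/4}$ and $\beta:=\gamma_0\,\mathbb EW/\omega\le2e^{-3K/4}$. For fixed $h$, those proofs give
$$\frac{\mathrm{Intr}(\omega h)}N\to\int_0^\infty e^y\,\bar\Phi(h+\beta y)\,dy,$$
$$\frac{\mathrm{Miss}(\omega h)}N\ge\mathbb P\big(Y\le K-1,\ \omega^{-1}+\beta Y+Z\le h\big)-o_{\mathbb P}(1).$$
As $K\to\infty$, the integral tends to infinity and the probability tends to $\Phi(h)$. Choose $h$ with $\Phi(h)>1-\delta$, then choose $K$ large, and apply the lower bound in (9). ∎
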